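\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\title{One Step per Period: A Short Convergence Proof\\ for Sign-Bit Multi-hop All-reduce}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marsit, due to Wu et al., trains a model on $M$ workers with one-bit messages and a full-precision synchronization every $K$ rounds. Its convergence theorem bounds the smallest expected squared gradient norm over $T$ rounds by $\mathcal{O}(1/\sqrt{MT})+\mathcal{O}(K(K+1)/T)$. The original proof follows an auxiliary sequence and controls the compensation error through a recursion. We give a proof that needs neither. Each full-precision round cancels the preceding sign steps exactly, so a whole period is one minibatch gradient step, and the triangle inequality bounds its bias. One use of smoothness per period then proves the theorem with explicit constants whenever $T\ge L^2MK^2$, where $L$ is the smoothness constant. This includes every horizon for which the original argument works, and a condition of this order is necessary.
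\end{abstract}

\section{Introduction}

In multi-hop all-reduce, gradients are aggregated as they pass from worker to worker. Sign compression is awkward in this setting because a sum of signs no longer fits in one bit. Wu et al.~\cite{marsit} addressed this with Marsit. The workers agree on a single sign vector, store what they have not applied in local compensation vectors, and empty these vectors at full precision every $K$ rounds. The main theorem of~\cite{marsit} says that Marsit keeps the $\mathcal{O}(1/\sqrt{MT})$ rate of parallel stochastic gradient descent (SGD) on smooth non-convex problems, up to a term of order $K(K+1)/T$.

Most of the work in its proof goes into the compensation vectors. They contain past gradients, which are not assumed to be bounded. Their size must therefore be estimated by the same gradient norms that the theorem sets out to control, and the resulting terms must be absorbed afterwards.

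We avoid this by comparing each iterate with the \emph{last fully synchronized model}. The two differ by at most $K-1$ sign steps, each of known length, so their distance has a deterministic bound. The next full-precision round undoes those steps. Their only lasting effect is that the gradients were sampled at slightly displaced points. This note contributes the following.
\begin{itemize}
\item We prove the Marsit theorem under its original assumptions, with no auxiliary sequence, no estimate of the compensation, and no absorption step. Appendix~\ref{app:main} contains the entire proof. The only outside result it uses is the quadratic upper bound for smooth functions.
\item We determine how large $T$ must be. The proof in~\cite{marsit} takes $T$ sufficiently large, but its printed threshold omits the dependence on $M$. Our condition $T\ge L^2MK^2$ is weaker than what that proof needs, and it cannot be relaxed by more than a factor of four.
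\end{itemize}

\section{Related Works}

\paragraph{Error feedback.}
The only earlier proof of the Marsit theorem that we know is the original one~\cite[Appendix~B]{marsit}. It follows the perturbed-iterate method~\cite{mania}, as developed for error feedback in~\cite{ef,framework}: establish descent along an auxiliary sequence, then bound the stored error. Recent work still describes the standard analyses by these two stages~\cite{buffer}. CSER~\cite{cser} also resets errors periodically, but its local models differ across workers and its analysis assumes bounded gradients. Our cancellation identity is equivalent to the auxiliary recursion of~\cite{marsit}, read at the times when the compensation is zero. That paper also uses the fixed norm of a sign vector, within its error recursion.

\paragraph{Analysis by periods.}
Treating a cycle of updates as one inexact gradient step is classical for incremental methods~\cite{bt}. For local SGD, Zhou and Cong~\cite{kavg} and Karimireddy et al.~\cite{scaffold} apply smoothness between consecutive synchronizations. There the drift within a period depends on the gradients and needs its own estimate. Jin et al.~\cite{magnitude} observe that ternary local steps give bounded drift automatically, and Pan et al.~\cite{nbclt} likewise exploit norm-bounded local steps. These techniques are not ours. Our observation is that Marsit's compensation puts it exactly in this form, with the uncompressed gradients in the period update and only the sign steps in the drift.

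\paragraph{Biased SGD.}
Our descent calculation is the usual one for non-convex SGD~\cite{gl}, with a bias term as in Ajalloeian and Stich~\cite{biased}. Their bias is a function of the current point. Ours is correlated with the noise of the same period, so we carry out the calculation directly.

\section{Motivation}

\textbf{Objectives.} The $M$ workers seek a stationary point of
\begin{equation}\label{eq:problem}
F(x)=\frac1M\sum_{m=1}^M F_m(x),\qquad
F_m(x)=\E_{\xi\sim\mathcal{D}_m}f_m(x;\xi),\qquad x\in\mathbb{R}^D.
\end{equation}
The distributions $\mathcal{D}_m$ may differ, and all norms are Euclidean. We write $x_t$ for the shared model ($\tilde{x}_t$ in~\cite{marsit}) and $c_t$ for the average compensation vector. Gradients are scaled by $\eta_l=\sqrt{M/T}$ and sign vectors by $\eta_s=1/\sqrt{TD}$.

\subsection{Why Not Bound the Compensation?}

Wu et al.\ apply smoothness in every round to $y_t=x_t-c_t$. Since gradients are sampled at $x_t$, this leaves an error proportional to $\E\norm{c_t}^2$. They derive a recursion for it with growth factor $1+1/K$, unroll it to the last reset $s$, and separate the noise to obtain
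\[
\E\norm{c_t}^2\le 6\eta_l^2(K+1)\sum_{\tau=s}^{t-1}\E\norm{\nabla F(x_\tau)}^2
+6K(K+1)\Big(\frac{\eta_l^2\sigma^2}{M}+\eta_s^2D\Big).
\]
They then sum over $t$, exchange the two sums, and absorb the gradient terms into the descent term. The unrolling could be replaced by Cauchy--Schwarz, but the gradient terms and their absorption would remain, because $c_t$ does contain a sum of gradients.

The difference $x_t-x_s$ contains only sign steps. With $x_s$ as the reference point, this whole stage is replaced by
\[
\norm{x_t-x_s}\le (K-1)\,\eta_s\sqrt D .
\]

\subsection{How Large Must $T$ Be?}\label{sec:horizon}

Theorem~1 of~\cite{marsit} is stated without a condition on $T$. Its proof ends by taking $T$ sufficiently large and gives the threshold $9L^2K^2(K+1)^2$. What that last step needs is that the coefficient $1-L\eta_l-3L^2\eta_l^2K(K+1)$ be positive, which forces
\[
T>3L^2MK(K+1).
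\]
We assume only $T\ge L^2MK^2$. This also follows from the printed threshold whenever $M\le 9(K+1)^2$.

\medskip\noindent\textbf{Remark.}
The dependence on $M$ cannot be dropped. For every $K$ and every $0<\gamma<1/4$, the claimed rate fails on a family of quadratic problems that satisfies both the printed threshold and $T\ge\gamma L^2MK^2$. Appendix~\ref{app:horizon} gives the example.

\section{Marsit, Period by Period}

Section~\ref{sec:rules} recalls the algorithm, and Section~\ref{sec:theory} states the guarantee.

\subsection{Update Rules}\label{sec:rules}

Marsit-driven SGD~\cite[Algorithms~1 and~2]{marsit} starts from a given $x_0$, with $c_0^{(m)}=0$ on every worker. In round $t=0,1,\dots$, worker $m$ draws $\xi_t^{(m)}\sim\mathcal{D}_m$ and forms
\[
g_t^{(m)}=\nabla f_m\big(x_t;\xi_t^{(m)}\big),\qquad
p_t^{(m)}=c_t^{(m)}+\eta_l\,g_t^{(m)}.
\]

\paragraph{One-bit rounds ($K\nmid t$).}
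A randomized ring all-reduce merges the signs of the vectors $p_t^{(m)}$ into a common $v_t\in\{-1,+1\}^D$. Then
\begin{equation}\label{eq:bit}
x_{t+1}=x_t-\eta_s v_t,\qquad c_{t+1}^{(m)}=p_t^{(m)}-\eta_s v_t .
\end{equation}
The only property of the merging rule that we use is $\norm{v_t}\le\sqrt D$.

\paragraph{Full-precision rounds ($K\mid t$).}
The workers average exactly and reset:
\begin{equation}\label{eq:full}
x_{t+1}=x_t-\frac1M\sum_{m=1}^M p_t^{(m)},\qquad c_{t+1}^{(m)}=0 .
\end{equation}

\paragraph{Periods.}
We group the rounds into the \emph{periods} $\{0\}$, $\{1,\dots,K\}$, $\{K+1,\dots,2K\}$, and so on. Each period starts with zero compensation and ends with its only full-precision round.

\subsection{Theoretical Guarantees}\label{sec:theory}

The first two conditions below are Assumption~1 of~\cite{marsit}. The third records the sampling model and the lower bound that its proof also uses.

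\begin{assumption}\label{as:main}
The following hold for Problem~\eqref{eq:problem}.
\begin{enumerate}
\item \textbf{Smoothness:} each $\nabla F_m$ is $L$-Lipschitz, with $L>0$.
\item \textbf{Bounded variance:} $\E_{\xi\sim\mathcal{D}_m}\norm{\nabla f_m(x;\xi)-\nabla F_m(x)}^2\le\sigma^2$ for all $m$ and $x$.
\item \textbf{Standing conventions:} stochastic gradients are unbiased, the samples of a round are independent of one another and of the past, and $F\ge F_*>-\infty$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Theorem~1 of~\cite{marsit}, with explicit constants]\label{th:main}
Let Assumption~\ref{as:main} hold, and put $\Delta=F(x_0)-F_*$. If $\eta_l=\sqrt{M/T}$, $\eta_s=1/\sqrt{TD}$ and $T\ge L^2MK^2$, then
\begin{equation}\label{eq:main}
\min_{0\le t<T}\E\norm{\nabla F(x_t)}^2\le
\frac{2(\Delta+L\sigma^2)}{\sqrt{MT}}+\frac{2L^2(K-1)^2}{T}.
\end{equation}
For $T\ge2$, the bound also holds with $2(\E F(x_1)-F_*)$ in place of $\Delta$.
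\end{theorem}

\noindent\textbf{Remark.}
With the initial gap, $L$ and $\sigma$ held constant, \eqref{eq:main} is $\mathcal{O}(1/\sqrt{MT})+\mathcal{O}(K(K+1)/T)$, uniformly in $M$, $K$ and $D$. We give both versions of the gap because~\cite{marsit} measures it at $x_1$ in the statement and at $x_0$ in the proof. The second term of~\eqref{eq:main} does not involve $\sigma$, and it vanishes when $K=1$. Appendix~\ref{app:ext} extends the bound to the average over all iterates and to horizons down to the sharp threshold.

\section{Conclusion}

Between full-precision synchronizations, Marsit takes one minibatch SGD step whose gradients are sampled within distance $(K-1)/\sqrt T$ of the starting point. The sampling noise and the initial gap give the first term of its convergence bound, and the square of this distance gives the second. The proof applies to any topology and any merging rule that give all workers the same $v_t$ with $\norm{v_t}\le\sqrt D$, including $v_t=0$. The guarantee therefore comes from the compensation and the periodic reset. Measuring the benefit of accurate signs would require a different theorem.

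\begin{thebibliography}{99}

\bibitem{marsit}
F.~Wu, S.~He, S.~Guo, Z.~Qu, H.~Wang, W.~Zhuang, and J.~Zhang, ``Sign bit is enough: A learning synchronization framework for multi-hop all-reduce with ultimate compression,'' in \emph{DAC}, 2022. arXiv:2204.06787.

\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan, ``Perturbed iterate analysis for asynchronous stochastic optimization,'' \emph{SIAM Journal on Optimization}, 2017.

\bibitem{ef}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in \emph{ICML}, 2019.

\bibitem{framework}
S.~U. Stich and S.~P. Karimireddy, ``The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication,'' arXiv:1909.05350, 2019.

\bibitem{buffer}
A.~Moayedikia, ``Dimension-free buffer bounds for compressed-momentum error feedback,'' arXiv:2611.25463, 2026.

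\bibitem{cser}
C.~Xie, S.~Zheng, O.~Koyejo, I.~Gupta, M.~Li, and H.~Lin, ``CSER: Communication-efficient SGD with error reset,'' in \emph{NeurIPS}, 2020.

\bibitem{bt}
D.~P. Bertsekas and J.~N. Tsitsiklis, ``Gradient convergence in gradient methods with errors,'' \emph{SIAM Journal on Optimization}, vol.~10, no.~3, pp.~627--642, 2000.

\bibitem{kavg}
F.~Zhou and G.~Cong, ``On the convergence properties of a $K$-step averaging stochastic gradient descent algorithm for nonconvex optimization,'' arXiv:1708.01012, 2017.

\bibitem{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{ICML}, 2020.

\bibitem{magnitude}
R.~Jin \emph{et al.}, ``Magnitude matters: Fixing SIGNSGD through magnitude-aware sparsification in the presence of data heterogeneity,'' arXiv:2302.09634, 2023.

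\bibitem{nbclt}
L.~Pan, S.~Yang, and J.~Yang, ``NBCLT: Parameter-agnostic norm-ball clipped local training,'' arXiv:2610.17913, 2026.

\bibitem{gl}
S.~Ghadimi and G.~Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM Journal on Optimization}, 2013.

\bibitem{biased}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.

\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}

\appendix

\section{Proof for the Horizon Condition}\label{app:horizon}

This appendix proves the remark in Section~\ref{sec:horizon}. Theorem~\ref{th:main} does not depend on it.

\begin{theorem}\label{th:lower}
Fix $K\ge1$ and $L>2$ with $L\ne K$. Let $D=1$, $f_m(x;\xi)=Lx^2/2$, $x_0=(1-L/K)^{-1}$ and $T=MK^2$. With the stepsizes of Theorem~\ref{th:main} and all sufficiently large $M$,
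\[
\min_{0\le t<T}|F'(x_t)|^2\ge L^2\min\{x_0^2,\,1/4\}.
\]
\end{theorem}

\begin{proof}
Here $\eta_l=1/K$, so $x_1=1$. We use Step~1 of Appendix~\ref{app:main}, which needs no condition on $T$. For a period starting at $s\ge1$, it gives
\[
x_{s+K}=(1-L)x_s-b,\qquad |b|\le L/\sqrt M,\qquad
|x_t-x_s|\le 1/\sqrt M\quad(s\le t<s+K).
\]
Take $M\ge4$ with $L/\sqrt M\le L-2$. Then $|x_s|\ge1$ implies $|x_{s+K}|\ge1$. By induction $|x_s|\ge1$ at the start of every such period, and hence $|x_t|\ge1/2$ for all $t\ge1$.
\end{proof}

As $M\to\infty$, the quantities $L$, $\sigma=0$, $F(x_0)-F_*$ and $F(x_1)-F_*$ stay fixed, while $1/\sqrt{MT}+K(K+1)/T\le3/M\to0$. The claimed rate therefore fails, although $T\ge9L^2K^2(K+1)^2$ for large $M$. Given $0<\gamma<1/4$, choosing $L\le\gamma^{-1/2}$ also ensures $T\ge\gamma L^2MK^2$.

\section{Proof for the Convergence Rate (Theorem~\ref{th:main})}\label{app:main}

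Since $\nabla F$ is $L$-Lipschitz, $F(y)\le F(x)+\inner{\nabla F(x)}{y-x}+\frac L2\norm{y-x}^2$ for all $x,y$~\cite[Lemma~1.2.3]{nesterov}. By Assumption~\ref{as:main} and induction, the iterates are square integrable, so all expectations below are finite.

\paragraph{Step 1: a period is one gradient step.}
Fix a period $P=\{s,\dots,s+k-1\}$, where $k\le K$. Let $w$ be the sum of its $k-1$ sign steps $\eta_sv_t$. By~\eqref{eq:bit}, in the last round of $P$ the model is $x_s-w$ and worker $m$ holds $p^{(m)}_{s+k-1}=\eta_l\sum_{t\in P}g_t^{(m)}-w$. Thus $w$ cancels in~\eqref{eq:full}:
\begin{equation}\label{eq:step}
x_{s+k}=x_s-\frac{\eta_l}{M}\sum_{t\in P}\sum_{m=1}^M g_t^{(m)}=x_s-k\eta_l\,(a+b+n),
\end{equation}
where the gradient, bias and noise are
\[
a=\nabla F(x_s),\qquad
b=\frac1k\sum_{t\in P}\big(\nabla F(x_t)-a\big),\qquad
n=\frac1{kM}\sum_{t\in P}\sum_{m=1}^M\big(g_t^{(m)}-\nabla F_m(x_t)\big).
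\]
Each sign step has length at most $\eta_s\sqrt D=1/\sqrt T$. With $r=(K-1)/\sqrt T$, we therefore have $\norm{x_t-x_s}\le r$ for $t\in P$, and so $\norm b\le Lr$. Each of the $kM$ summands of $n$ has mean zero given all earlier rounds and the other samples of its own round. These summands are thus orthogonal in expectation to one another and to $a$, which gives $\E\inner an=0$ and $\E\norm n^2\le\sigma^2/(kM)$.

\paragraph{Step 2: descent.}
Put $\theta=Lk\eta_l$. The condition on $T$ gives $\theta\le1$. Apply smoothness to~\eqref{eq:step}:
\begin{align}
\frac{\E F(x_{s+k})-\E F(x_s)}{k\eta_l}
&\le\E\Big[-\inner{a}{a+b+n}+\tfrac\theta2\norm{a+b+n}^2\Big]\notag\\
&=\E\Big[-\big(1-\tfrac\theta2\big)\norm a^2-(1-\theta)\inner ab+\tfrac\theta2\norm{b+n}^2\Big]\label{eq:expand}\\
&\le\E\Big[-\tfrac12\norm a^2+\norm b^2+\theta\norm n^2\Big]
\ \le\ -\tfrac12\E\norm{\nabla F(x_s)}^2+B,\label{eq:descent}
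\end{align}
where $B=L^2r^2+L\eta_l\sigma^2/M$. The equality uses $\E\inner an=0$. The next inequality uses $-2\inner ab\le\norm a^2+\norm b^2$ and $\norm{b+n}^2\le2\norm b^2+2\norm n^2$.

\paragraph{Step 3: telescoping.}
Let $\mu$ be the minimum in~\eqref{eq:main}. Multiply~\eqref{eq:descent} by $k\eta_l$ and sum over the periods with $s<T$. For the analysis we let the last of them run to its end, which does not change $x_0,\dots,x_{T-1}$. Their total length is some $N\ge T$, and $F\ge F_*$ gives $N\eta_l(\mu/2-B)\le\Delta$. Hence
\[
\mu\le\frac{2\Delta}{\eta_lT}+2B
=\frac{2(\Delta+L\sigma^2)}{\sqrt{MT}}+\frac{2L^2(K-1)^2}{T}.
\]
For $T\ge2$, omitting the period $\{0\}$ replaces $\Delta$ by $\E F(x_1)-F_*$ and leaves $N\ge T-1\ge T/2$. This proves the last assertion. \qed

\section{Proof for Two Extensions}\label{app:ext}

\paragraph{The average over all iterates.}
Let $R$ be the right side of~\eqref{eq:main}. Under the hypotheses of Theorem~\ref{th:main},
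\[
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla F(x_t)}^2\le3R .
\]
Indeed, suppose the last period has $k'\le k$ rounds before $T$. For this period, \eqref{eq:descent} gives
\[
k'\eta_l\Big(\tfrac12\E\norm{\nabla F(x_s)}^2-B\Big)\le\frac{k'}k\big(\E F(x_s)-F_*\big)\le\E F(x_s)-F_* .
\]
Adding the earlier periods as in Step~3 yields $\frac1T\sum_{t<T}\E\|\nabla F(x_{s(t)})\|^2\le R$, where $s(t)$ is the start of the period containing $t$. The claim follows from $\norm{\nabla F(x_t)}^2\le2\|\nabla F(x_{s(t)})\|^2+2L^2r^2$ and $2L^2r^2\le R$.

\paragraph{Shorter horizons.}
Suppose only that $T\ge L^2MK^2/(2-\varepsilon)^2$ for some $\varepsilon\in(0,1]$, so that $\theta\le2-\varepsilon$. In~\eqref{eq:expand}, bound the cross term by
\[
|(1-\theta)\inner ab|\le\frac{2-\theta}{4}\norm a^2+\frac{(1-\theta)^2}{2-\theta}\norm b^2 .
\]
Since $(1-\theta)^2+\theta(2-\theta)=1$, the bracket in~\eqref{eq:expand} is at most $-\frac\varepsilon4\norm a^2+\frac1\varepsilon\norm b^2+\theta\norm n^2$. Step~3 now gives
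\[
\min_{0\le t<T}\E\norm{\nabla F(x_t)}^2\le
\frac{4(\Delta+L\sigma^2)}{\varepsilon\sqrt{MT}}+\frac{4L^2(K-1)^2}{\varepsilon^2T}.
\]
Thus $T\ge\gamma L^2MK^2$ suffices for the rate for every fixed $\gamma>1/4$. By Appendix~\ref{app:horizon}, it does not suffice for any $\gamma<1/4$.

\end{document}
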